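\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\textnormal{\textsc{Althing}}}
\newcommand{\meh}{\textnormal{\textsc{Mehestan}}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Sparse Majority:\\ Resilient Voting with Constant-Size Random Ballots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

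\begin{abstract}
In sparse voting, each voter scores a few of $A$ alternatives on a private affine scale. A vote is \emph{$L$-Lipschitz resilient} if no voter can move a score by more than $L$. Allouah, Guerraoui, Hoang and Villemaud showed that such a vote can recover a unanimous preference when every two voters share a pair of distinctly scored alternatives. They conjectured, informally, that no such vote can recover the preference of a mere \emph{majority}.

We show that one can, from random ballots of constant size. Fix a margin $\varepsilon>0$ and a lower bound on the dispersion of the preference relative to its range. Let each honest voter score a large enough constant number of uniformly random alternatives, with $d\ge C(1/L+\log A)$ honest scores per alternative on average. With high probability, our vote returns the preference \emph{exactly}, up to a positive affine map, under every attack that leaves honest voters ahead by $\varepsilon d$ on each alternative. Under small bounded noise, the average error is linear in the noise. The bound on $d$ is optimal up to the constant $C$, and the ballot size must grow as $\varepsilon\to0$. The vote is a single convex quadratic program, and it is resilient on all inputs even in Euclidean norm.
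\end{abstract}

\section{INTRODUCTION}

A community that rates videos, papers or products has far more alternatives than any member can examine. Its members use the rating scale differently, and some of them lie. Allouah et al.~\cite{rsv} formalized this as \emph{robust sparse voting}. They require that no voter move any score by more than $L$ (\emph{Lipschitz resilience}), and that a preference shared by all voters be recovered from their partial, rescaled reports (\emph{sparse unanimity}). Their algorithm \meh{} meets both requirements, and a variant is deployed on the Tournesol platform~\cite{solidago}. Its recovery guarantee, however, leaves out two situations that motivate the problem.

\paragraph{Short ballots.}
\meh{} aligns scales by comparing voters two at a time, and its guarantee assumes that \emph{every} two voters scored two common alternatives. When each voter scores a bounded number of random alternatives, a typical voter has no such partner at all. Moreover, if the $A$ true scores are distinct, the guarantee asks for at least $8(A-1)^2/L$ votes on each alternative.

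\paragraph{Malicious minorities.}
Resilience says that $F$ malicious voters cause an error of at most $FL$. This is uninformative once $F$ is much larger than $1/L$, even if these voters are outnumbered on every alternative. One would like a minority to be outvoted. Allouah et al.\ call this \emph{sparse majority}, and conjecture that it is incompatible with Lipschitz resilience~\cite[Section~2.2]{rsv}. The difficulty is that scales must be learned collectively, so an attacker can distort honest ballots by acting on their calibration.

\subsection{Contributions}

We give a polynomial-time vote, \alg{},\footnote{After the Icelandic assembly.} that handles both situations at once.

\begin{itemize}[leftmargin=*]
\item \textbf{Resilience} (Theorem~\ref{th:res}). On every input, one voter moves the whole output vector by at most $L$ in Euclidean norm. This implies $L$-Lipschitz resilience.

\item \textbf{Sparse majority} (Theorem~\ref{th:maj}, the main result). Fix a margin $\varepsilon$ and a lower bound $\delta$ on the dispersion of the consensus. If honest ballots are uniformly random, then a ballot size depending only on $(\varepsilon,\delta)$ and $O_{\varepsilon,\delta}(1/L+\log A)$ honest votes per alternative suffice, with high probability, for exact recovery. The attacker sees all ballots, may delete and insert voters, and may control almost half of the voters of \emph{every} alternative. Small honest noise $\eta$ causes an average error of $O(\eta/\varepsilon)$.

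\item \textbf{Other sparsity patterns} (Theorems~\ref{th:bias} and~\ref{th:una}). If voters sample from personal, possibly biased, sets of alternatives that overlap well, then three scores per voter suffice against a small constant fraction of attackers. Without attack or noise, \alg{} recovers the consensus from every pattern that determines it with enough redundancy. In particular, it is sparsely unanimous.

\item \textbf{Limits} (Proposition~\ref{prop:lim}). With uniformly random ballots, the order $1/L+\log A$ is optimal, and no vote can handle margin $\varepsilon$ unless ballots have size $\Omega(\delta^{-1}\log(1/\varepsilon))$.
\end{itemize}

The conjecture of~\cite{rsv} is stated informally, for a majority of sufficiently active voters. We read ``majority'' as a fixed positive margin on each alternative, and ``sufficiently active'' as scoring enough random alternatives. Under this reading it is false. Proposition~\ref{prop:lim} shows that some margin and some activity are needed even without resilience.

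\subsection{Applications}

Theorem~\ref{th:maj} fits platforms that choose what their honest users evaluate, as in crowdsourced annotation or peer grading. The workload of a user need not grow with the catalogue, and no trusted user or common reference item is required.

Euclidean resilience also matters for privacy. For $\varepsilon_0,\delta_0\in(0,1)$, adding to each score independent Gaussian noise of standard deviation larger than $L\sqrt{2\log(1.25/\delta_0)}/\varepsilon_0$ makes the \emph{entire} output $(\varepsilon_0,\delta_0)$-differentially private with respect to one voter's participation~\cite[Theorem~A.1]{dr}. This noise level does not depend on $A$. With only a coordinatewise bound, the same mechanism needs $\sqrt A$ times more noise.

\subsection{Structure of the Paper}

Section~\ref{sec:model} defines the problem and Section~\ref{sec:prim} introduces our primitive. Section~\ref{sec:alg} presents \alg{} and its guarantees. Section~\ref{sec:lim} gives lower bounds, and Section~\ref{sec:rel} discusses related work. Every proof sketch is completed in Appendices~\ref{app:loss} to~\ref{app:lim}.

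\section{SPARSE MAJORITY VOTING}
\label{sec:model}

There are $A\ge2$ alternatives. Voter $n$ submits a \emph{ballot} $y_n\in\R^{A_n}$ on a set $A_n\subset[A]$ of size $k_n\ge1$. Two vectors on the same set are \emph{equivalent}, written $y\sim y'$, if $y=sy'+\tau$ with $s>0$ and $\tau\in\R$. We identify scalars with constant vectors and write $x_{|S}$ for the restriction of $x$ to $S$. A vote maps a finite profile of ballots to a vector $\rho\in\R^A$.

\subsection{The Euclidean Resilience Property}

\begin{definition}[Euclidean resilience]
A vote is \emph{$L$-resilient in $\ell_2$} if, on every profile, discarding one voter changes the output by a vector of Euclidean norm at most $L$.
\end{definition}

The $L$-Lipschitz resilience of~\cite{rsv} is the weaker property obtained with the $\ell_\infty$-norm.

\subsection{The Sparse Majority Property}

A \emph{consensus} is a nonconstant vector $\theta\in\R^A$, normalized so that $\min_a\theta_a=0$ and $\max_a\theta_a=1$. A ballot on $S$ is \emph{$\eta$-honest} if it is equivalent to some $y$ with $\norm{y-\theta_{|S}}_\infty\le\eta$. The deviations $y-\theta_{|S}$ need not be random, and may represent real disagreement.

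\begin{definition}[Recovery]
An output $\rho$ \emph{recovers $\theta$ with error $r$} if
\[
\rho=t(\theta+e)+\tau\qquad\text{for some } t\ge1,\ \tau\in\R,\ e\in\R^A \text{ with } \norm e_1/A\le r .
\]
It recovers $\theta$ \emph{exactly} if this holds with $r=0$.
\end{definition}

The condition $t\ge1$ is the \emph{nontriviality} requirement of~\cite{rsv}. It prevents a vote from becoming resilient by shrinking its output.

\begin{definition}[Attack]
An \emph{attack} deletes any set of honest voters and inserts any set of new voters, with arbitrary ballots of arbitrary sizes. It has \emph{margin $M$} if, among the voters who score any given alternative, the remaining honest ones outnumber the inserted ones by at least $M$.
\end{definition}

Corrupting a voter amounts to one deletion and one insertion. An attack may depend on the consensus, on all honest ballots and on the vote.

In the \emph{uniform model}, $N$ honest voters score independent, uniformly random $k$-subsets of $[A]$. We write $N_a$ for the number of them who score $a$, and $d\triangleq Nk/A$ for its mean. Sparse majority asks for recovery under every attack of margin $\varepsilon d$.

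\paragraph{Failure of pairwise calibration.}
In the uniform model, the expected number of voters who share two alternatives with a given voter is $O(dk^3/A)$. For constant $k$ and $L$, and $d$ of order $1/L+\log A$, this tends to zero. Almost no ballot can then be rescaled against, or contradicted by, another single ballot.

\section{A ROBUST PRIMITIVE}
\label{sec:prim}

\subsection{Dispersion}

The \emph{dispersion} of $y\in\R^S$ is its mean absolute deviation from a median:
\[
\delta(y)\triangleq\min_{c\in\R}\ \norm{y-c}_1/|S| .
\]
It is a seminorm that vanishes on constants, and $|\delta(y)-\delta(y')|\le\norm{y-y'}_1/|S|$. A consensus has $0<\delta(\theta)\le1/2$. Evenly spaced scores have dispersion about $1/4$.

Take the signs of $y$ minus a median, and choose the values at ties in $[-1,1]$ so that the sum is zero. This gives a \emph{sign vector} $u$ of $y$, which satisfies
\begin{equation}
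\label{eq:sign}
\norm u_\infty\le1,\qquad \textstyle\sum_au_a=0,\qquad \ip uy=|S|\,\delta(y).
\end{equation}

\subsection{The Ballot Loss}

The distance from a candidate output to the rescaled copies of a ballot is convex, but it vanishes on constant outputs. We therefore charge for flattening a ballot, using the smoothed hinge
\[
\varphi(z)\triangleq
\begin{cases}
3/2-z & \text{if } z\le1,\\
(2-z)^2/2 & \text{if } 1\le z\le2,\\
0&\text{if } z\ge2.
\end{cases}
\]
This function is convex, nonnegative and continuously differentiable, with $-1\le\varphi'\le0$. Given $\gamma\in(0,1]$ and a ballot $y\in\R^S$ with $|S|=k$, the \emph{ballot loss} of $x\in\R^S$ is
\begin{equation}
\label{eq:loss}
\lambda_y(x)\triangleq\min_{s,\tau\in\R}\Big\{\norm{x-sy-\tau}_1+\gamma k\,\varphi\big(s\,\delta(y)\big)\Big\}.
\end{equation}
Let $\dist(h,y)$ be the $\ell_1$-distance from $h$ to $\spn(\one,y)$, and define the increment
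\[
G_y(t,h)\triangleq\lambda_y(ty+h)-\lambda_y(ty).
\]

\begin{lemma}
\label{lem:loss}
The following hold for all $t\in\R$ and $h\in\R^S$.
\begin{enumerate}[label=(\alph*)]
\item The function $\lambda_y$ is convex, nonnegative, $1$-Lipschitz for the $\ell_1$-norm and invariant under adding constants. It depends only on the equivalence class of $y$.
\item $\lambda_y(ty)=\gamma k\,\varphi(t\delta(y))$.
\item $G_y(t,h)\ge\dist(h,y)-2\gamma'\norm h_1$, where $\gamma'\triangleq\gamma|\varphi'(t\delta(y))|$ if $\delta(y)>0$, and $\gamma'\triangleq0$ otherwise.
\item If $\norm g_\infty\le1$, $\sum_ag_a=0$ and $\ip gy=\gamma k\,\delta(y)\varphi'(t\delta(y))$, then $G_y(t,h)\ge\ip gh$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:loss}. Part~(d) is the source of the majority threshold. A voter whose ballot fits the output can resist with \emph{any} force of size at most one per alternative, subject to only two linear constraints. A malicious voter never exerts more than one.

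\section{OUR ALGORITHM: ALTHING}
\label{sec:alg}

\subsection{Description of \alg{}}

The parameters are the resilience $L>0$, a nominal ballot size $K\ge1$, and $\gamma\in(0,1]$.

\paragraph{1. Weighting.}
Voter $n$ receives the weight $c_n\triangleq1/\lceil\sqrt{\max\{k_n,K\}}\,\rceil$. All ballots of size at most $K$ thus count equally on each alternative they score, and longer ballots do not count more.

\paragraph{2. Joint scaling and aggregation.}
The output is the unique minimizer $\rho$ of
\begin{equation}
\label{eq:obj}
\Phi(x)\triangleq\frac{\norm x_2^2}{2L}+\sum_nc_n\,\lambda_{y_n}(x_{|A_n}),\qquad x\in\R^A .
\end{equation}

If $(s_n,\tau_n)$ attains the minimum in~\eqref{eq:loss} at $\rho$, then each $\rho_a$ is the weighted quadratically regularized median~\cite{rsv} of the rescaled scores $s_ny_{na}+\tau_n$. So \alg{} ends as \meh{} does, but it chooses the scales together with the output.

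\subsection{Theoretical Guarantees}

\begin{theorem}[Resilience]
\label{th:res}
For all $K$ and $\gamma$, \alg{} is $L$-resilient in $\ell_2$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:loss}(a) and $c_n\sqrt{k_n}\le1$, the term $f$ of voter $n$ in~\eqref{eq:obj} is $1$-Lipschitz for the $\ell_2$-norm. Let $\rho'$ minimize $\Phi'\triangleq\Phi-f$. By strong convexity, both $\Phi(\rho')-\Phi(\rho)$ and $\Phi'(\rho)-\Phi'(\rho')$ are at least $\norm{\rho-\rho'}_2^2/(2L)$. Adding gives $\norm{\rho-\rho'}_2^2/L\le f(\rho')-f(\rho)\le\norm{\rho-\rho'}_2$.
\end{proof}

We now state the main result.

\begin{theorem}[Sparse majority]
\label{th:maj}
There is an absolute constant $C$ such that the following holds. Let $\theta$ be a consensus with $\delta(\theta)\ge\delta>0$, and let $0<\varepsilon\le1/2$. Consider the uniform model with
\begin{equation}
\label{eq:hyp}
\min\Big\{A,\ \frac{C\log(2/\varepsilon)}{\varepsilon^2\delta^2}\Big\}\le k\le K,
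\qquad
d\ge\frac C{\varepsilon^2}\Big(\frac{\sqrt K}{\delta^2L}+k\log(2A)\Big).
\end{equation}
With probability at least $1-A^{-2}$ over the sets $A_n$, we have $|N_a-d|\le\varepsilon d$ for all $a$, and the following is true. For every $0\le\eta\le\varepsilon\delta/C$, all $\eta$-honest ballots on these sets and every attack of margin $\varepsilon d$, \alg{} with $\gamma=1$ recovers $\theta$ with error $32\eta/\varepsilon$. In particular, recovery is exact when $\eta=0$.
\end{theorem}

Taking $K=k$ as small as~\eqref{eq:hyp} allows gives constant-size ballots and $d=O_{\varepsilon,\delta}(1/L+\log A)$. Taking $K=A$ gives one resilient vote that works for every consensus and every margin, once honest voters are sufficiently active and numerous.

\begin{proof}[Sketch of proof (the full proof is in Appendices~\ref{app:tools} and~\ref{app:maj})]
We decompose each candidate output as $x=t\theta+\tau+h$, by fitting $\theta$ to $x$ much as a voter who scored everything would. This fit has $t\ge1$, and its optimality conditions give a vector $g$, close to the signs of $h$, that satisfies the two constraints of Lemma~\ref{lem:loss}(d) on $[A]$. A random ballot of constant size usually inherits both constraints approximately, and a small correction makes them exact. Smoothness of $\varphi$ is essential here, since it makes the required value of $\ip gy$ nearly the same for most voters.

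The deviation $h$ therefore costs the honest voters almost $d\norm h_1$ in expectation. A concentration inequality over the $\ell_1$-ball makes this hold for all $x$ at once. The attack can offset at most about $(1-\varepsilon)d\norm h_1$. Finally, an a priori bound on $t$ shows that the quadratic term cannot make up the difference. Without noise, the minimizer must have $h=0$.
\end{proof}

\paragraph{Biased sparsity.}
Voters may see different parts of the catalogue, for instance only good or only bad alternatives. In the \emph{window model}, each honest voter $n\in[N]$ has a fixed set $B_n\subset[A]$ of size at least $k$, which may depend on $\theta$ and is unknown to the vote. The voters independently score uniformly random $k$-subsets of their windows. We keep the notation $N_a$ and $d=Nk/A$.

\begin{theorem}[Three scores per voter]
\label{th:bias}
Let $0<\beta\le1$ and $0<\gamma\le\beta^4/400$. There is a constant $C'$, polynomial in $1/\beta$ and $1/\gamma$, such that the following holds. Suppose that every alternative lies in at least $\beta N$ windows, and that
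\begin{equation}
\label{eq:overlap}
\sum_{a,b\in B_n\cap B_m}|\theta_a-\theta_b|\ge\beta A^2\qquad\text{for all }n,m\in[N].
\end{equation}
Let $3\le k\le K$ and $d\ge C'(\sqrt K/L+k\log(2A))$. With probability at least $1-A^{-2}$, \alg{} recovers $\theta$ with error $C'\eta$, for every $0\le\eta\le1/C'$, all $\eta$-honest ballots, and every attack in which at most $\gamma\beta N_a/16$ deleted or inserted voters score each alternative $a$.
\end{theorem}

\begin{proof}[Sketch of proof (the full proof is in Appendix~\ref{app:bias})]
Three alternatives detect a deviation $h$ through the area of the triangle formed by the points $(\theta_a,h_a)$. Small expected areas force $h$ to be nearly affine in $\theta$ on each window, and~\eqref{eq:overlap} forces these affine maps to nearly agree. We conclude as for Theorem~\ref{th:maj}.
\end{proof}

For example, the experiments of~\cite{rsv} hide the best fifth of the alternatives from half of the voters, and the worst fifth from the others. For evenly spaced scores and large $A$, these windows satisfy the assumptions with an absolute constant $\beta$. Three scores are necessary, since a ballot of size two reveals only an order.

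\paragraph{Arbitrary sparsity.}
Call a profile of $0$-honest ballots \emph{$N_0$-determined} if, after deleting any set of fewer than $N_0$ voters, every $\theta'\in\R^A$ with $\theta'_{|A_n}\sim y_n$ for all remaining $n$ satisfies $\theta'\sim\theta$.

\begin{theorem}[Sparse unanimity without comparability]
\label{th:una}
For all $L,K,\gamma$ and every consensus $\theta$, there is $N_0$ such that \alg{} recovers $\theta$ exactly from every $N_0$-determined profile of $0$-honest ballots.
\end{theorem}

The proof is in Appendix~\ref{app:una}. Any profile that identifies $\theta$ becomes $N_0$-determined when each voter is replicated $N_0$ times. The assumptions of sparse unanimity in~\cite{rsv} are also a special case. Indeed, if each alternative has $N_0$ voters, then it is still scored after the deletion. If moreover any two voters share two distinctly scored alternatives, then the affine maps relating $\theta'$ to $\theta$ on the remaining ballots all coincide.

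\paragraph{Complexity.}
We have $\varphi(z)=\min\{v+r^2/2: v\ge0,\ v+r\ge2-z\}$. Hence~\eqref{eq:obj} is a convex quadratic program with $O(A+\sum_nk_n)$ variables, constraints and nonzero coefficients. For rational data it can be solved exactly in polynomial time~\cite{ktk}.

\section{LIMITS OF SPARSE MAJORITY}
\label{sec:lim}

\begin{proposition}
\label{prop:lim}
Consider the uniform model with $0$-honest ballots, and let $0<\delta\le1/4$.
\begin{enumerate}[label=(\roman*)]
\item Fix $k\ge2$ and $0\le\varepsilon<(1-\delta)^{k-1}$, and let $A\to\infty$ with $d/\log A\to\infty$. There are two inequivalent consensuses of dispersion at least $\delta$ such that, with probability tending to one, the same profile arises from both by attacks of margin $\varepsilon d$.
\item Let $A\ge8$ and $k\le A/2$. Suppose that an $L$-Lipschitz resilient vote, in the absence of attack, recovers each consensus of dispersion at least $\delta$ exactly with probability at least $1-A^{-2}$. Then $d\ge\max\{1/(8L),\ \log A-1\}$.
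\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:lim}.

\paragraph{Trade-off discussion.}
By~(i), exact recovery at margin $\varepsilon$ requires $k=\Omega(\delta^{-1}\log(1/\varepsilon))$, whether or not the vote is resilient. By~(ii), order $1/L+\log A$ votes per alternative are needed even if nobody lies. For fixed $\varepsilon$ and $\delta$, Theorem~\ref{th:maj} thus shows that outvoting a near-majority of attackers costs only a constant factor in participation.

\section{RELATED WORK}
\label{sec:rel}

\paragraph{Resilient voting.}
The model, the resilience requirement and the quadratic regularization come from~\cite{rsv}, which is the closest earlier work. Solidago~\cite{solidago} copes with inactive users by calibrating everyone against a small set of active, trusted users. The proof of Theorem~\ref{th:res} is the standard stability argument for strongly convex objectives~\cite{be}. Our contribution is a loss for which this argument is compatible with exact recovery at the majority threshold.

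\paragraph{Calibration of reviewers.}
Joint estimation of scores and affine scales by convex programming appears in Roos et al.~\cite{roos} and Tan et al.~\cite{tan}. The latter prove exact recovery under a connectivity condition when there is no noise and no attacker. Identifiability in this setting is closely related to one-dimensional affine rigidity~\cite{gglt}. These works do not bound the influence of a reviewer.

\paragraph{Adversarial crowdsourcing.}
Ma and Olshevsky~\cite{mo} recover a positive rank-one matrix when each row and column meets a bounded number of corrupted ones. This corresponds to unknown scales without offsets, and their random-graph guarantee uses logarithmically many entries in each row and column. Chen et al.~\cite{cxcs} treat higher ranks, with a small fraction of corrupted columns and a number of entries per column that grows with the dimension. Steinhardt et al.~\cite{svc} achieve a constant workload per rater even with an honest minority, but use trusted ratings and return an approximate set of top items. None of these works provides Lipschitz resilience.

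\paragraph{Robust statistics.}
Exact error correction by $\ell_1$ minimization is classical~\cite{ct}, and the growth condition of Appendix~\ref{app:tools} is a variant of weak sharp minima~\cite{bf}. We borrow from camera location estimation~\cite{os} the idea of combining unsquared residuals, a free scale per measurement and a device against collapse. That method bounds the scales by hard constraints, and its recovery guarantee in~\cite{lsz} needs polynomially large degrees and a vanishing fraction of corruptions. Our analysis depends on using a smooth penalty instead. The concentration tools are from~\cite{hoeffding,kr,maurer}.

\section{CONCLUSION}

Bounded influence and majority rule are compatible in sparse voting, even for random ballots of constant size on unrelated scales. Several questions remain. The ballot size needed for margin $\varepsilon$ lies between $\delta^{-1}\log(1/\varepsilon)$ and $(\varepsilon\delta)^{-2}\log(1/\varepsilon)$, up to constants. Under biased sampling we tolerate only a small constant fraction of attackers. Under noise we control the average error rather than the error on each alternative. Finally, our constants are large and we report no experiments, so the behavior of \alg{} at practical sizes remains to be measured.

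\begin{thebibliography}{99}
\small
\bibitem{rsv} Y.~Allouah, R.~Guerraoui, L.-N.~Hoang, and O.~Villemaud. Robust sparse voting. In \emph{AISTATS}, 2024. arXiv:2202.08656.
\bibitem{be} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research}, 2, 2002.
\bibitem{bf} J.~V.~Burke and M.~C.~Ferris. Weak sharp minima in mathematical programming. \emph{SIAM Journal on Control and Optimization}, 31(5), 1993.
\bibitem{ct} E.~J.~Cand\`es and T.~Tao. Decoding by linear programming. \emph{IEEE Transactions on Information Theory}, 51(12), 2005.
\bibitem{cxcs} Y.~Chen, H.~Xu, C.~Caramanis, and S.~Sanghavi. Matrix completion with column manipulation: Near-optimal sample-robustness-rank tradeoffs. \emph{IEEE Transactions on Information Theory}, 62(1), 2016. arXiv:1102.2254.
\bibitem{dr} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4), 2014.
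\bibitem{gglt} S.~J.~Gortler, C.~Gotsman, L.~Liu, and D.~P.~Thurston. On affine rigidity. \emph{Journal of Computational Geometry}, 4(1), 2013. arXiv:1011.5553.
\bibitem{solidago} L.-N.~Hoang, R.~Beylerian, B.~Colbois, J.~Fageot, L.~Faucon, A.~Jungo, A.~Le~Noac'h, A.~Matissart, and O.~Villemaud. Solidago: A modular collaborative scoring pipeline. arXiv:2211.01179, 2024.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301), 1963.
\bibitem{kr} T.~Klein and E.~Rio. Concentration around the mean for maxima of empirical processes. \emph{Annals of Probability}, 33(3), 2005.
\bibitem{ktk} M.~K.~Kozlov, S.~P.~Tarasov, and L.~G.~Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Computational Mathematics and Mathematical Physics}, 20(5), 1980.
\bibitem{lsz} G.~Lerman, Y.~Shi, and T.~Zhang. Exact camera location recovery by least unsquared deviations. \emph{SIAM Journal on Imaging Sciences}, 11(4), 2018. arXiv:1709.09683.
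\bibitem{mo} Q.~Ma and A.~Olshevsky. Adversarial crowdsourcing through robust rank-one matrix completion. In \emph{NeurIPS}, 2020. arXiv:2010.12181.
\bibitem{maurer} A.~Maurer. A vector-contraction inequality for Rademacher complexities. In \emph{ALT}, 2016.
\bibitem{os} O.~\"Ozye\c{s}il and A.~Singer. Robust camera location estimation by convex programming. In \emph{CVPR}, 2015.
\bibitem{roos} M.~Roos, J.~Rothe, and B.~Scheuermann. How to calibrate the scores of biased reviewers by quadratic programming. In \emph{AAAI}, 2011.
\bibitem{svc} J.~Steinhardt, G.~Valiant, and M.~Charikar. Avoiding imposters and delinquents: Adversarial crowdsourcing and peer prediction. In \emph{NeurIPS}, 2016. arXiv:1606.05374.
\bibitem{tan} S.~Tan, J.~Wu, X.~Bei, and H.~Xu. Least square calibration for peer reviews. In \emph{NeurIPS}, 2021. arXiv:2110.12607.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:loss}: Properties of the Ballot Loss}
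\label{app:loss}

The minimum in~\eqref{eq:loss} is attained: the objective is coercive in $(s,\tau)$ if $y$ is nonconstant, and one may fix $s=0$ otherwise. The objective is nonnegative, jointly convex in $(x,s,\tau)$ and $1$-Lipschitz in $x$, so $\lambda_y$ is nonnegative, convex and $1$-Lipschitz. Adding a constant to $x$, or replacing $y$ by an equivalent vector, only reparametrizes $(s,\tau)$. This proves~(a).

Take $x=ty+h$, write $s=t+b$, and let $R\triangleq\norm{h-by-\tau}_1$. By convexity of $\varphi$, the objective in~\eqref{eq:loss} is at least
\begin{equation}
\label{eq:tangent}
\gamma k\,\varphi(t\delta(y))+R+b\,\gamma k\,\delta(y)\varphi'(t\delta(y)).
\end{equation}
We have $k\delta(y)|b|\le\norm{by+\tau}_1\le R+\norm h_1$. So the last two terms of~\eqref{eq:tangent} sum to at least
\[
(1-\gamma')R-\gamma'\norm h_1\ \ge\ (1-\gamma')\dist(h,y)-\gamma'\norm h_1\ \ge\ \dist(h,y)-2\gamma'\norm h_1,
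\]
using $\gamma'\le1$ and $\dist(h,y)\le\norm h_1$. For $h=0$ this bound is zero, and the choice $b=\tau=0$ gives~(b). Then~(c) follows. Under the assumptions of~(d), we have $R\ge\ip g{h-by-\tau}=\ip gh-b\ip gy$, and the last term of~\eqref{eq:tangent} equals $b\ip gy$. This proves~(d). \qed

\section{Two Tools}
\label{app:tools}

By Lemma~\ref{lem:loss}(a), we may assume from now on that each $\eta$-honest ballot satisfies $\norm{y_n-\theta_{|A_n}}_\infty\le\eta$. For $h\in\R^A$, write $G_n(t,h)\triangleq G_{y_n}(t,h_{|A_n})$. Let $\theta^\circ$ be $\theta$ minus its mean, so that $\norm{\theta^\circ}_\infty\le1$.

\subsection{Sharpness Implies Recovery}

This part is deterministic. Let $H$ be a set of $\eta$-honest voters who together score every alternative. Define
\[
\omega_a\triangleq\sum_{n\in H:\,a\in A_n}c_n,\qquad \Omega\triangleq\sum_a\omega_a,\qquad \norm h_\omega\triangleq\sum_a\omega_a|h_a|,\qquad \delta_\omega\triangleq\min_{c\in\R}\frac{\norm{\theta-c}_\omega}\Omega .
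\]
Let $\omega_{\min}$ and $\omega_{\max}$ be the extreme values of $\omega_a$.

\begin{definition}
The set $H$ is \emph{$\mu$-sharp} if every $x\in\R^A$ can be written as $x=t\theta+\tau+h$ with $t\ge1$, $\tau\in\R$ and $\sum_{n\in H}c_nG_n(t,h)\ge\mu\norm h_\omega$.
\end{definition}

\begin{lemma}
\label{lem:sharp}
Let $0\le\alpha<\mu\le1$ and $\Delta\triangleq\mu-\alpha$. Suppose that $H$ is $\mu$-sharp, and that
\[
\eta\le\frac{\Delta\delta_\omega}4,\qquad \frac{L\,\omega_{\min}^2}{\omega_{\max}}\ge\frac{400}{(\Delta\delta_\omega)^2}.
\]
Consider an attack in which the deleted and inserted voters who score any alternative $a$ have total weight at most $\alpha\omega_a$. Then the output is $\rho=t(\theta+e)+\tau$ with $t\ge1$ and $\norm e_\omega\le4\eta\Omega/\Delta$.
\end{lemma}

\begin{proof}
Write $\rho=t\theta+\tau+h$ as in the definition of sharpness. Let $\Lambda\ge0$ be the sum over voters in~\eqref{eq:obj}, for the attacked profile.

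\emph{Step 1: the cost of $h$.} A remaining honest voter has $\norm{ty_n-t\theta_{|A_n}}_1\le t\eta k_n$, so
\[
\lambda_{y_n}(\rho_{|A_n})-\lambda_{y_n}(t\theta_{|A_n})\ge G_n(t,h)-2t\eta k_n .
\]
For an inserted voter, the left-hand side is at least $-\norm{h_{|A_n}}_1$. For a deleted voter, $G_n(t,h)\le\norm{h_{|A_n}}_1$. Summing with the weights $c_n$ gives
\begin{equation}
\label{eq:growth}
\Lambda(\rho)-\Lambda(t\theta)\ge\Delta\norm h_\omega-2t\eta\Omega .
\end{equation}

\emph{Step 2: a bound on $t$.} By Lemma~\ref{lem:loss}(b), $\Phi(\rho)\le\Phi(0)\le\frac32(1+\alpha)\Omega\le3\Omega$. Hence $\norm\rho_2^2\le6L\Omega$, and Cauchy--Schwarz gives $\norm\rho_\omega\le\Omega\sqrt{6L\omega_{\max}}$. Also $\Lambda(\rho)\le3\Omega$, so~\eqref{eq:growth} gives $\norm h_\omega\le(3+2t\eta)\Omega/\Delta$. Therefore
\[
t\delta_\omega\le\frac{\norm{\rho-h}_\omega}\Omega\le\sqrt{6L\omega_{\max}}+\frac3\Delta+\frac{t\delta_\omega}2 .
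\]
Let $Q\triangleq\Delta\delta_\omega L\omega_{\min}$. The hypothesis on $L$ gives both $Q\ge20\sqrt{L\omega_{\max}}$ and $Q\ge400/\Delta$. So $t\delta_\omega\le2\sqrt{6L\omega_{\max}}+6/\Delta\le Q/2$, that is, $t\le\Delta L\omega_{\min}/2$.

\emph{Step 3: comparison with $t\theta^\circ$.} The vector $\rho-t\theta^\circ$ equals $h$ plus a constant, and $\theta^\circ$ has zero sum. Thus
\[
\frac{\norm\rho_2^2-\norm{t\theta^\circ}_2^2}{2L}\ge\frac{t\ip{\theta^\circ}h}L\ge-\frac{t\norm h_\omega}{L\omega_{\min}}\ge-\frac\Delta2\norm h_\omega .
\]
Since $\Lambda(t\theta^\circ)=\Lambda(t\theta)$, adding~\eqref{eq:growth} yields $0\ge\Phi(\rho)-\Phi(t\theta^\circ)\ge\frac\Delta2\norm h_\omega-2t\eta\Omega$. Take $e=h/t$.
\end{proof}

\subsection{Uniform Concentration}

We use two published inequalities. Below, $T$ is a countable set, and $\sigma_n,\sigma_{na}$ are independent uniform signs.

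\begin{itemize}[leftmargin=*]
\item \emph{Vector contraction}~\cite{maurer}. If $f_n:T\to\R$ and $F_n:T\to\R^A$ satisfy $|f_n(h)-f_n(h')|\le\norm{F_n(h)-F_n(h')}_2$, then $\E\sup_h\sum_n\sigma_nf_n(h)\le\sqrt2\,\E\sup_h\sum_{n,a}\sigma_{na}F_n(h)_a$.
\item \emph{Concentration of suprema}~\cite[Theorem~1.1]{kr}. Let the $X_n$ be independent, and let each $f_{n,h}(X_n)$ be centered with values in $[-1,1]$. Put $Z=\sup_{h\in T}\sum_nf_{n,h}(X_n)$ and $V=\sup_{h\in T}\sum_n\E f_{n,h}(X_n)^2$. Then $\Prob(Z\ge\E Z+r)\le\exp\big(-r^2/(2V+4\E Z+3r)\big)$ for $r>0$.
\end{itemize}

Call a function $\psi(S,h)$ \emph{admissible} if $|\psi(S,h)-\psi(S,h')|\le\norm{(h-h')_{|S}}_1$ and $\psi(S,rh)=r\psi(S,h)$ for all $r\ge0$.

\begin{lemma}
\label{lem:conc}
Let $A_1,\dots,A_N$ be independent random $k$-subsets of $[A]$ with $\sum_n\Prob(a\in A_n)\le D$ for all $a$. Let $\psi$ be admissible, $0<\nu\le1$ and $D\ge144\,k\,\nu^{-2}\log(2A)$. With probability at least $1-\exp(-\nu^2D/36)$,
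\[
\sum_n\psi(A_n,h)\ge\sum_n\E\psi(A_n,h)-\nu D\norm h_1\qquad\text{for all }h\in\R^A .
\]
\end{lemma}

\begin{proof}
Let $Z\triangleq\sup_{\norm h_1\le1}\sum_n\big(\E\psi(A_n,h)-\psi(A_n,h)\big)$. By continuity, the supremum may be taken over a countable set. The function $\psi(S,\cdot)$ is $\sqrt k$-Lipschitz in $h_{|S}$ for the $\ell_2$-norm. Symmetrization and vector contraction, applied conditionally on the sets, give
\[
\E Z\le2\sqrt{2k}\ \E\max_a|Y_a|,\qquad Y_a\triangleq\sum_{n:\,a\in A_n}\sigma_{na}.
\]
For $|r|\le1$, we have $\E e^{rY_a}=\prod_n\big(1+\Prob(a\in A_n)(\cosh r-1)\big)\le e^{Dr^2}$. With $r=\sqrt{\log(2A)/D}$, Jensen's inequality yields
\[
\E\max_a|Y_a|\le\frac{\log(2A)+Dr^2}r=2\sqrt{D\log(2A)} .
\]
Hence $\E Z\le6\sqrt{kD\log(2A)}\le\nu D/2$.

For $\norm h_1\le1$, we have $|\psi(A_n,h)|\le1$ and $\sum_n\E\psi(A_n,h)^2\le\sum_n\E\norm{h_{|A_n}}_1\le D$. Apply the concentration of suprema to $Z/2$, with $V\le D/4$ and deviation $\nu D/4$. It gives $\Prob(Z\ge\nu D)\le\exp(-\nu^2D/36)$. Homogeneity extends the bound to all $h$.
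\end{proof}

Applied to $\psi(S,h)=\pm\norm{h_{|S}}_1$, the lemma gives in particular $|N_a-\E N_a|\le\nu D$ for all $a$.

\section{Proof of Theorem~\ref{th:maj}: Sparse Majority}
\label{app:maj}

The hypotheses only weaken as $\delta$ grows, so we take $\delta=\delta(\theta)$. Set
\[
\nu\triangleq\varepsilon/24,\qquad\zeta\triangleq\nu\delta/15,\qquad m(t)\triangleq\delta\,\varphi'(t\delta)\in[-\delta,0].
\]
For large $C$ we have $\eta\le\zeta$. We write $\avg_S$ for an average over $S$, and products of vectors are coordinatewise. We show that the honest voters are $(1-6\nu)$-sharp with high probability, and then apply Lemma~\ref{lem:sharp}.

\paragraph{Step 1: the good event.}
Partition $[1,\infty)$ into at most $\lceil15/\nu\rceil$ nonempty classes $T_j$, on each of which $m$ varies by at most $\zeta$. Define
\[
\psi_j(S,h)\triangleq\inf\Big\{\tfrac1r\,G_y(t',rh_{|S})\ :\ r>0,\ t'\in T_j,\ y\in\R^S,\ \norm{y-\theta_{|S}}_\infty\le\zeta\Big\}.
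\]
This is an infimum of $1$-Lipschitz functions of $h_{|S}$ that vanish at zero, and the infimum over $r$ makes it homogeneous. So $\psi_j$ is admissible.

Let $\mathcal E$ be the event that the conclusion of Lemma~\ref{lem:conc}, with $D=d$, holds for every $\psi_j$ and for $\pm\norm{h_{|S}}_1$. If $k=A$, then nothing is random and $\mathcal E$ holds. Otherwise $k\ge C\log(2/\varepsilon)/(\varepsilon\delta)^2$, and for large $C$, \eqref{eq:hyp} gives
\[
\Prob(\mathcal E^c)\le(\lceil15/\nu\rceil+2)\exp(-\nu^2d/36)\le A^{-2}.
\]
The event $\mathcal E$ depends on neither the noise nor the attack. On it, $|N_a-d|\le\nu d$ for all $a$.

\paragraph{Step 2: decomposing a candidate output.}
Fix $x\in\R^A$. Let $(t,\tau)$ minimize the convex and coercive function
\[
(1-\nu)\,\norm{x-t\theta-\tau}_1/A+\varphi(t\delta),
\]
and put $h\triangleq x-t\theta-\tau$. The optimality conditions provide $g\in\R^A$ with
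\begin{equation}
\label{eq:kkt}
\norm g_\infty\le1-\nu,\qquad g_ah_a=(1-\nu)|h_a|\ \text{ for all }a,\qquad\avg_{[A]}g=0,\qquad\avg_{[A]}(g\theta)=m(t).
\end{equation}
Let $\theta_{\rm med}$ be a median of $\theta$. Then $|m(t)|=|\avg_{[A]}(g(\theta-\theta_{\rm med}))|\le(1-\nu)\delta$. Thus $\varphi'(t\delta)>-1$, which forces $t\delta>1$ and hence $t\ge1$. Let $j$ be such that $t\in T_j$.

\paragraph{Step 3: most ballots are representative.}
Let $u$ be a sign vector of $\theta$ for the median $\theta_{\rm med}$. Call a $k$-set $S$ \emph{representative} if
\[
|\avg_Sf-\avg_{[A]}f|\le\zeta\qquad\text{for each }f\in\{g,\ g\theta,\ u,\ u\theta\}.
\]
We claim that a uniformly random $k$-set $S$ satisfies
\begin{equation}
\label{eq:rep}
\Prob(S\text{ is not representative}\mid a\in S)\le\nu\qquad\text{for every }a.
\end{equation}
This is clear if $k=A$. Otherwise, note that each $f$ has values in $[-1,1]$. Removing $a$ changes each of the two averages by at most $2/k\le\zeta/4$. Given $a\in S$, the set $S\setminus\{a\}$ is a uniform $(k-1)$-subset of $[A]\setminus\{a\}$. By Hoeffding's inequality for sampling without replacement~\cite{hoeffding}, its average deviates from the population average by $\zeta/2$ or more with probability at most $2\exp(-(k-1)\zeta^2/8)$. For large $C$ this is at most $\nu/4$, which proves~\eqref{eq:rep}.

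Let $S$ be representative. Then $\delta(\theta_{|S})\le\avg_S(u(\theta-\theta_{\rm med}))\le\delta+2\zeta$. Conversely, every $c\in[0,1]$ has $\avg_S|\theta-c|\ge\avg_S(u(\theta-c))\ge\delta-2\zeta$. Consequently, every $y$ with $\norm{y-\theta_{|S}}_\infty\le\zeta$ satisfies
\begin{equation}
\label{eq:disp}
|\delta(y)-\delta|\le3\zeta,\qquad\delta(y)\ge4\delta/5 .
\end{equation}

\paragraph{Step 4: a certificate on each representative ballot.}
Fix such $S$ and $y$, and any $t'\in T_j$. Let $u'$ be a sign vector of $y$, let $\bar g\triangleq\avg_Sg$, and set
\[
g'\triangleq g_{|S}-\bar g+b\,u',\qquad b\triangleq\frac{\delta(y)\varphi'(t'\delta(y))-\avg_S\big((g-\bar g)y\big)}{\delta(y)} .
\]
By~\eqref{eq:sign}, $g'$ has zero sum and $\ip{g'}y=k\,\delta(y)\varphi'(t'\delta(y))$.

We now bound $b$. The function $z\mapsto z\varphi'(t'z)$ is continuous, and its derivative is $-1$, $2t'z-2$ or $0$ according as $t'z<1$, $1<t'z<2$ or $t'z>2$. So it is $2$-Lipschitz, uniformly in $t'$. By~\eqref{eq:disp} and the choice of $T_j$,
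\[
|\delta(y)\varphi'(t'\delta(y))-m(t)|\le6\zeta+|m(t')-m(t)|\le7\zeta .
\]
By~\eqref{eq:kkt} and representativeness, $|\bar g|\le\zeta$ and
\[
\big|\avg_S\big((g-\bar g)y\big)-m(t)\big|\le|\avg_S(g\theta)-m(t)|+\norm{y-\theta_{|S}}_\infty+|\bar g|\,\norm y_\infty\le4\zeta .
\]
Hence $|b|\le11\zeta/(4\delta/5)=11\nu/12$. As $\zeta\le\nu/30$, we get $\norm{g'-g_{|S}}_\infty\le\nu$, and so $\norm{g'}_\infty\le1$. Lemma~\ref{lem:loss}(d) with $\gamma=1$ now gives, for all $r>0$,
\[
\tfrac1r\,G_y(t',rh_{|S})\ge\ip{g'}{h_{|S}}\ge(1-2\nu)\norm{h_{|S}}_1 .
\]
Therefore $\psi_j(S,h)\ge(1-2\nu)\norm{h_{|S}}_1$ for every representative $S$.

\paragraph{Step 5: sharpness.}
Every other $S$ has $\psi_j(S,h)\ge-\norm{h_{|S}}_1$. So~\eqref{eq:rep} gives
\[
\E\psi_j(S,h)\ge\sum_a|h_a|\,\frac kA\,\big(1-2\nu-2\,\Prob(S\text{ is not representative}\mid a\in S)\big)\ge(1-4\nu)\frac kA\norm h_1 .
\]
Steps~2 to~4 and this inequality do not involve the realized sets $A_n$, and they apply to every $x$. On $\mathcal E$, we thus have for every $x$
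\[
\sum_nG_n(t,h)\ge\sum_n\psi_j(A_n,h)\ge(1-5\nu)\,d\,\norm h_1\ge(1-6\nu)\sum_aN_a|h_a| .
\]
All honest voters have the same weight $c\triangleq1/\lceil\sqrt K\rceil$, so $\omega_a=cN_a$. They are therefore $\mu$-sharp with $\mu=1-6\nu=1-\varepsilon/4$.

\paragraph{Step 6: conclusion.}
On $\mathcal E$, we have $d/2\le N_a\le2d$. In an attack of margin $\varepsilon d$, at most $N_a-\varepsilon d\le(1-\varepsilon/2)N_a$ deleted or inserted voters score $a$, and each has weight at most $c$. So we may take $\alpha=1-\varepsilon/2$ and $\Delta=\varepsilon/4$. Moreover,
\[
\Omega=cdA,\qquad\delta_\omega\ge\delta/2,\qquad\omega_{\min}^2/\omega_{\max}\ge cd/8\ge d/(16\sqrt K).
\]
For large $C$, \eqref{eq:hyp} and $\eta\le\varepsilon\delta/C$ imply the hypotheses of Lemma~\ref{lem:sharp}. It yields $\rho=t(\theta+e)+\tau$ with $t\ge1$ and $\frac{cd}2\norm e_1\le16\eta\,cdA/\varepsilon$. That is, $\norm e_1/A\le32\eta/\varepsilon$. \qed

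\section{Proof of Theorem~\ref{th:bias}: Three Scores per Voter}
\label{app:bias}

Choose $C'$ large enough that $\eta\le\gamma\beta^2/256$. Write $\norm h_N\triangleq\sum_aN_a|h_a|=\sum_n\norm{h_{|A_n}}_1$, and let
\[
J_y(h;a,b,c)\triangleq h_a(y_b-y_c)+h_b(y_c-y_a)+h_c(y_a-y_b).
\]
This determinant is linear in $h$. It vanishes if $h\in\spn(\one,y)$ or if two indices coincide. Let $\psi(S,h)$ be $k/6$ times the average of $|J_\theta(h;a,b,c)|$ over ordered triples of distinct elements of $S$. As $\theta$ has values in $[0,1]$, $\psi$ is admissible.

\paragraph{Step 1: the good event.}
By~\eqref{eq:overlap}, $|B_n|\ge\beta A$, so $\beta d\le\E N_a\le d/\beta$. Apply Lemma~\ref{lem:conc} with $D=d/\beta$ and $\nu=\beta^4/60$ to the four admissible functions $\psi$, $\pm\norm{h_{|S}}_1$ and $k\delta(h_{|S})$. For large $C'$, all four conclusions hold with probability at least $1-A^{-2}$. We work on this event. Since $\nu D=\beta^3d/60$, we have $\beta d/2\le N_a\le2d/\beta$.

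By the triangle inequality, $\delta(\theta_{|S})$ is at least half the average of $|\theta_a-\theta_b|$ over distinct $a,b\in S$. So~\eqref{eq:overlap} gives $\E\delta(\theta_{|A_n})\ge\beta/2$. Using $\norm\theta_1\le A$ and $dA=Nk$, we obtain
\begin{equation}
\label{eq:spread}
\sum_nk\,\delta(\theta_{|A_n})\ge\beta Nk/2-\beta^3dA/60\ge\beta Nk/4 .
\end{equation}

\paragraph{Step 2: gluing the windows.}
Fix $x\in\R^A$. Let $p_n\in\spn(\one,\theta)$ minimize $\norm{(x-p_n)_{|B_n}}_1$, and denote the minimum by $Ar_n$. Choose $m$ with the smallest $r_m$. Write $p_m=t\theta+\tau$ and $h\triangleq x-p_m$.

For $q\triangleq p_n-p_m$, the identity $J_\theta(q;a,b,c)=0$ gives $|q_a|\,|\theta_b-\theta_c|\le|q_b|+|q_c|$ for all $a,b,c$. Summing over $b,c\in B_n\cap B_m$ gives
\[
\beta A^2|q_a|\le2A\,\norm{q_{|B_n\cap B_m}}_1\le2A^2(r_n+r_m)\le4A^2r_n .
\]
Hence $\norm{h_{|B_n}}_1\le5Ar_n/\beta$. Each alternative lies in at least $\beta N$ windows, so
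\begin{equation}
\label{eq:glue}
\sum_nr_n\ge\frac{\beta^2N}{5A}\norm h_1 .
\end{equation}

\paragraph{Step 3: triples detect $h$.}
If $\theta_b\ne\theta_c$, then $J_\theta(h;a,b,c)=(\theta_b-\theta_c)(h-p)_a$, where $p\in\spn(\one,\theta)$ agrees with $h$ at $b$ and $c$. Thus $\sum_{a\in B_n}|J_\theta(h;a,b,c)|\ge|\theta_b-\theta_c|\,Ar_n$, which also holds if $\theta_b=\theta_c$. Summing over $b,c\in B_n$ and dividing by $A^3$ shows that $\E\psi(A_n,h)\ge k\beta r_n/6$. With~\eqref{eq:glue} and Step~1,
\begin{equation}
\label{eq:korn}
\sum_n\psi(A_n,h)\ge\Big(\frac{\beta^3d}{30}-\frac{\beta^3d}{60}\Big)\norm h_1\ge\frac{\beta^4}{120}\norm h_N .
\end{equation}

Let $v$ be the residual of a best $\ell_1$-approximation of $h_{|A_n}$ in $\spn(\one,y_n)$. On triples of $A_n$ we have $J_{y_n}(h;\cdot)=J_{y_n}(v;\cdot)$, and the range of $y_n$ is at most $2$. Therefore
\[
|J_\theta(h;a,b,c)|\le2(|v_a|+|v_b|+|v_c|)+2\eta(|h_a|+|h_b|+|h_c|).
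\]
Averaging gives $\psi(A_n,h)\le\dist(h_{|A_n},y_n)+\eta\norm{h_{|A_n}}_1$. By Lemma~\ref{lem:loss}(c), \eqref{eq:korn} and $\gamma\le\beta^4/400$,
\begin{equation}
\label{eq:weak}
\sum_nG_n(t,h)\ge\Big(\frac{\beta^4}{120}-\eta-2\gamma\Big)\norm h_N\ge\gamma\norm h_N .
\end{equation}

\paragraph{Step 4: sharpness.}
If $t\ge1$, then~\eqref{eq:weak} is the required inequality. If $t<1$, write instead $x=\theta+\tau+h'$ with $h'\triangleq h-(1-t)\theta$. On $A_n$, the vectors $y_n+h'$ and $ty_n+h$ differ by $(1-t)(y_n-\theta)$. Since $\delta(y_n)\le1$, Lemma~\ref{lem:loss}(b) gives $\lambda_{y_n}(ty_n)-\lambda_{y_n}(y_n)=\gamma k(1-t)\delta(y_n)$. Hence
\[
G_n(1,h')\ge G_n(t,h)+(1-t)\,k\,\big(\gamma\,\delta(\theta_{|A_n})-2\eta\big).
\]
Sum over $n$, and use~\eqref{eq:spread}, \eqref{eq:weak} and $\norm\theta_N\le Nk$:
\[
\sum_nG_n(1,h')\ge\gamma\norm h_N+(1-t)\frac{\gamma\beta}8Nk\ge\frac{\gamma\beta}8\norm{h'}_N .
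\]
All honest voters have weight $c=1/\lceil\sqrt K\rceil$, so they are $(\gamma\beta/8)$-sharp.

\paragraph{Step 5: conclusion.}
Inserted voters have weight at most $c$, so we take $\alpha=\Delta=\gamma\beta/16$. By~\eqref{eq:spread}, $\delta_\omega\ge\beta/4$, and hence $\eta\le\Delta\delta_\omega/4$. Also $\omega_{\min}^2/\omega_{\max}\ge c\beta^3d/8$. So Lemma~\ref{lem:sharp} applies for a suitable $C'$, polynomial in $1/\beta$ and $1/\gamma$. Since $\omega_{\min}\ge c\beta d/2$ and $\Omega=cdA$, it gives $\norm e_1/A\le128\eta/(\gamma\beta^2)$. \qed

\section{Proof of Theorem~\ref{th:una}: Sparse Unanimity}
\label{app:una}

Call a set $S\subset[A]$ \emph{frequent} if at least $M\triangleq N_0/2^A$ voters have $A_n=S$. Fewer than $N_0$ voters have an infrequent set, so the ballots on frequent sets determine $\theta$ up to equivalence. This has two consequences.

First, $\theta$ is nonconstant on some frequent set, since otherwise the zero vector would fit these ballots. Second, suppose that $h_{|S}\in\spn(\one,\theta_{|S})$ for all frequent $S$. Then $\theta+rh$ fits these ballots for small $r>0$, so $h\in\spn(\one,\theta)$. By compactness, and because there are finitely many families of sets, there is $\kappa>0$ depending only on $\theta$ such that
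\begin{equation}
\label{eq:rigid}
\sum_{S\text{ frequent}}\dist(h_{|S},\theta_{|S})\ge\kappa\norm h_1\qquad\text{for all }h\perp\spn(\one,\theta).
\end{equation}

Let $\delta_n\triangleq\delta(\theta_{|A_n})$, let $\delta_*$ be the least positive value of $\delta(\theta_{|S})$ over nonempty $S\subset[A]$, and let $c_*\triangleq1/\lceil\sqrt{\max\{A,K\}}\,\rceil\le c_n$. By Lemma~\ref{lem:loss}(b), the convex function $\Psi(t)\triangleq\Phi(t\theta^\circ)$ has the continuous derivative
\[
\Psi'(t)=\frac{t\norm{\theta^\circ}_2^2}L-P(t),\qquad P(t)\triangleq\gamma\sum_nc_nk_n\delta_n\,|\varphi'(t\delta_n)| .
\]
We have $P(1)\ge\gamma c_*M\delta_*>A/L$ for large $M$, and $P(2/\delta_*)=0$. So the minimizer $t_*$ of $\Psi$ lies in $(1,2/\delta_*)$. From $\Psi'(t_*)=0$ we get $P(t)<2A/(L\delta_*)$ at $t=t_*$, and hence for all $t$ near $t_*$.

For such $t$, the coefficients $\gamma'_n$ of Lemma~\ref{lem:loss}(c) satisfy $\sum_nc_n\gamma'_n\le P(t)/\delta_*\le2A/(L\delta_*^2)$, however many voters there are. Let $\tau\in\R$ and $h\perp\spn(\one,\theta)$. Then $\norm{t\theta^\circ+\tau+h}_2\ge\norm{t\theta^\circ}_2$, so Lemma~\ref{lem:loss}(c) and~\eqref{eq:rigid} give
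\[
\Phi(t\theta^\circ+\tau+h)\ge\Psi(t)+\Big(c_*M\kappa-\frac{4A}{L\delta_*^2}\Big)\norm h_1\ge\Psi(t_*)
\]
once $M$ is large in terms of $\theta,L,K$ and $\gamma$. Thus $t_*\theta^\circ$ is a local minimizer of the convex function $\Phi$, and so it is the output. \qed

\section{Proof of Proposition~\ref{prop:lim}: Lower Bounds}
\label{app:lim}

\emph{(i)} Take $U\subset[A]$ of size $\lceil\delta A\rceil$ and $a\notin U$. Let $\theta\triangleq\one_U+\one_{\{a\}}$ and $\theta'\triangleq\one_U+\frac12\one_{\{a\}}$. For large $A$, these are inequivalent consensuses of dispersion at least $\delta$. Their restrictions to a set are equivalent unless the set contains $a$ and meets $U$. Let $X$ be the set of voters for whom this happens.

Given $a\in A_n$, the probability that $A_n$ misses $U$ tends to $q\triangleq(1-\delta)^{k-1}$. By Chernoff bounds, with probability tending to one, $|X|\le(1-q+o(1))d$ and $N_b\ge(1-o(1))d$ for all $b$. Consider the profile in which $\lfloor|X|/2\rfloor$ voters of $X$ report $\theta'$ and all other voters report $\theta$. It arises from a $0$-honest profile for either consensus by replacing at most $\lceil|X|/2\rceil$ voters. In both cases, the margin on any alternative $b$ is at least $N_b-|X|-1\ge(q-o(1))d\ge\varepsilon d$.

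\emph{(ii)} Take $|U|=\lceil A/4\rceil$ and distinct $a,b\notin U$. Both $\one_U$ and $\one_{U\cup\{a\}}$ have dispersion at least $1/4$. Let the voters report their restrictions, on the same random sets. With probability at least $1-2A^{-2}$, the vote recovers both. Then $\rho_a-\rho_b$ is zero for the first and at least $1$ for the second. The two profiles differ in $N_a$ ballots, and replacing one ballot changes each score by at most $2L$. So $4LN_a\ge1$ on this event.

It follows that $d=\E N_a\ge1/(8L)$. It also follows that $2A^{-2}\ge\Prob(N_a=0)=(1-k/A)^N\ge e^{-2d}$, whence $d\ge\log A-1$. \qed

\end{document}
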